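\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asu}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A short proof of the error rates for sparse (group) learning\\ with Lipschitz loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizers of an empirical convex Lipschitz loss with an L1, Slope or Group L1-L2 regularization. The main theorem of \citet{dedieu} bounds their squared L2 estimation error at the rates $(k/n)\log(p/k)$ and $(s/n)\log(G/s)+m/n$. We give one short, self-contained proof for the three regularizations. We keep the regularization inside the supremum of the empirical process. The expected supremum then carries the failure probability as a factor, and Markov's inequality concludes. No net, peeling, chaining or concentration inequality for suprema is needed. The L1 bound is obtained exactly as stated. For Slope, one numerical constant in a hypothesis must be raised. For groups, the design constant must be read as the one in the assumption made for that case. Examples show that the theorem is false without these two provisos.
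\end{abstract}

\section{Introduction}

Let $(x_i,y_i)\in\R^p\times\mathcal Y$, $i\le n$, be independent copies of a pair $(x,y)$, and let $X$ be the matrix with rows $x_i$. For a loss $f$, write
\[
\cL(\beta)=\E f(\ip{x}{\beta};y),\qquad \cL_n(\beta)=\frac1n\sum_{i=1}^n f(\ip{x_i}{\beta};y_i).
\]
The target is a minimizer $\beta^*$ of $\cL$ with $k\ge1$ non-zero coefficients.

The coordinates are split into $G$ disjoint groups, of sizes $n_g$ and maximal size $g_*$. The set $J$ of groups on which $\beta^*$ is non-zero has $s$ elements, of total size $m$. The $s$ largest groups have total size $m_0$. For $h\in\R^p$, let $a_1(h)\ge\dots\ge a_G(h)$ be the sorted group norms $\|h_g\|_2$. We consider the regularizations
\[
\Omega(h)=\sum_{j=1}^G\lambda_j\,a_j(h),\qquad \lambda_1\ge\dots\ge\lambda_G=:\lambda_{\min}>0 .
\]
Equal weights give the Group L1-L2 norm. Groups of size one give the L1 norm (equal weights) and the Slope norm (decreasing weights). In these two cases $G=p$, $g_*=1$ and $s=m=k$.

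The estimator $\hat\beta$ minimizes $\cL_n+\Omega$ over any set that contains $\beta^*$. \citet{dedieu} takes the ball $\|\beta\|_1\le 2R$, where $R=\|\beta^*\|_1$. Put
\[
\hat h=\hat\beta-\beta^*,\qquad \Delta(h)=\cL_n(\beta^*+h)-\cL_n(\beta^*),\qquad \Pi(h)=\Omega(\beta^*)-\Omega(\beta^*+h).
\]
All that we use about the estimator is
\begin{equation}\label{basic}
\Delta(\hat h)\le\Pi(\hat h).
\end{equation}

\head{What this paper is about:} We give a simpler proof of the high-probability bounds on $\|\hat h\|_2$ in Theorem 4 of \citet{dedieu}. The difficulty is to control $\E\Delta-\Delta$ uniformly. One usually bounds its supremum first and compares the result with the regularization afterwards. We study instead
\begin{equation}\label{Z}
Z=\sup_{h\in\cC,\ \|h\|_2\le\rho}\big\{\E\Delta(h)-\Delta(h)+\Pi(h)-A\|h\|_2\big\},
\end{equation}
for a suitable cone $\cC$ and constants $\rho$ and $A$. Taking $h=0$ shows that $Z\ge0$. To bound $\E Z$, we may replace the loss by a linear function. For a linear function, the last two terms cancel the noise outside a rare event. Hence $\E Z$ is so small that Markov's inequality gives confidence $1-\delta$, while $\delta$ enters the bound only through $\sqrt{\log(2/\delta)}$.

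We keep the original tuning parameters and cones, and we weaken the assumption on the design. Read literally, the original statement fails in two places, one for Slope and one for groups. Section \ref{sec:connection} describes both, with counterexamples.

\head{Organization of the paper:} Section \ref{sec:related} reviews earlier proofs and credits the tools. Section \ref{sec:framework} lists the assumptions, Section \ref{sec:analysis} states the results, and Section \ref{sec:connection} compares them with the original statement. Appendices \ref{app:tools} to \ref{app:main} contain the whole proof. Appendix \ref{app:props} serves only Section \ref{sec:connection}.

\section{Related work}\label{sec:related}

For least squares, the analysis through cones and restricted eigenvalues goes back to \citet{brt}. \citet{blt} reached the rate $(k/n)\log(p/k)$ for Lasso and Slope by comparing the sorted noise with the weights $\sqrt{\log(2p/j)}$. Our Lemmas \ref{lem:sorted} and \ref{lem:weights} are variants of their arguments, which \citet{dedieu} also uses. \citet{hz} proved the rate $(s\log G+m)/n$ for Group Lasso.

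For Lipschitz losses, \citet{vdg} analyzed the L1 regularization, with a factor $\log p$, by symmetrization, contraction and Bousquet's concentration inequality. She localized the estimator by convexity, as we do. \citet{acl} treated general norms by peeling and obtained the minimax rate for logistic Slope. The closest proof to ours is that of \citet{cll}, who replace peeling by a convexity argument. Their theorem on regularized empirical risk minimizers assumes a design that is sub-Gaussian in every direction. It rests on a deviation bound in terms of Gaussian widths, a fixed point and a sparsity equation. For the logistic loss, see also \citet{ag} on Slope and \citet{bk} on Lasso and Group Lasso.

Our tools are known. Lemma \ref{lem:norm} is a form of the inequality of \citet{hkz}. Lemma \ref{lem:compare} is symmetrization followed by the contraction principle of \citet{lt}, in the version with an additive term of \citet{mz}. \citet{lrs} localize the square loss by keeping a negative term inside a Rademacher supremum. Deducing a tail bound from a comparison of expected positive parts is the idea of Lemma 1 of \citet{panchenko}. What we add is to combine these ideas in \eqref{Z}, which removes the concentration step from the analysis.

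\section{Framework of study}\label{sec:framework}

Fix $\delta\in(0,1)$, $\alpha\ge2$, and $\gamma\ge1$ such that $m_0\le\gamma m$.

\begin{asu}\label{A1}\textbf{Lipschitz loss:}
For every $y$, the function $f(\cdot\,;y)$ is convex and $L$-Lipschitz, with a subgradient $\partial f(\cdot\,;y)$.
\end{asu}

\begin{asu}\label{A2}\textbf{Sub-Gaussian score:}
There is $M>0$ such that, for all $g$ and all $t\in\R^{n_g}$,
\[
\E\exp\big(\partial f(\ip{x}{\beta^*};y)\,\ip{x_g}{t}\big)\le\exp\big(L^2M^2\|t\|_2^2/2\big).
\]
\end{asu}

Let $X_g$ consist of the columns of $X$ in group $g$, and let $\|\cdot\|_F$ be the Frobenius norm.

\begin{asu}\label{A3}\textbf{Normalized design:}
There is $\sigma\in(0,\alpha M]$ such that, almost surely, $\|X_g\|_F\le\sigma\sqrt n$ for all $g$.
\end{asu}

The tuning parameters are those of \citet{dedieu}. Let
\[
\ell=\log(2/\delta),\qquad w_j=\sqrt{\log(2eG/j)},\qquad \eta=12\alpha LM\sqrt{\ell/n},
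\]
and define the weights, together with two numbers $\lambda$ and $\bar\lambda$, as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Regularization & $\lambda$ & Weight $\lambda_j$ & $\bar\lambda$\\
\midrule
L1 & $\eta w_s$ & $\lambda$ & $\lambda$\\
Slope & $\eta w_s$ & $\eta w_j$ & $3\lambda/2$\\
Group L1-L2 & $\eta w_s+\alpha LM\sqrt{\gamma m/(sn)}$ & $\lambda$ & $\lambda$\\
\bottomrule
\end{tabular}
\end{center}
With $a_j=a_j(h)$, the cone $\cC$ is the set of vectors $h$ such that
\begin{align}
(\alpha-1)\sum_{j>s}a_j&\le\alpha\sum_{j\le s}a_j+\Big(s\sum_{j\le s}a_j^2\Big)^{1/2}&&\text{for L1 and Group L1-L2},\label{cone1}\\
(\alpha-1)\sum_{j>s}\lambda_ja_j&\le(\alpha+1)\sum_{j\le s}\lambda_ja_j&&\text{for Slope}.\label{cone2}
\end{align}

\begin{asu}\label{A4}\textbf{Restricted curvature:}
There are $\kappa,r>0$ such that $\cL(\beta^*+h)-\cL(\beta^*)\ge\frac\kappa4\|h\|_2^2$ for all $h\in\cC$ with $\|h\|_2\le r$.
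\end{asu}

\begin{asu}\label{A5}\textbf{Growth condition:}
$\kappa r\ge4(T+\bar\lambda\sqrt s)$, where $T=9L\sigma\sqrt{s(1+\ell)/n}$.
\end{asu}

Assumptions \ref{A1} and \ref{A2} are Assumptions 1 and 4 of \citet{dedieu}, with the usual two-sided meaning of sub-Gaussian that is used in Lemma 1 there. Assumption \ref{A4} holds with the restricted eigenvalue $\kappa^*$ and the radius $r^*$ of that paper, by the definition of $r^*$. Corollary \ref{cor} derives Assumptions \ref{A3} and \ref{A5} from their counterparts there.

\section{Statistical analysis}\label{sec:analysis}

\subsection{Cone conditions}

The first step is the cone condition of \citet[Theorem 1]{dedieu}.

\begin{theorem}\label{thm:cone}
Under Assumptions \ref{A1} and \ref{A2}, with probability at least $1-\delta/2$, every $h$ with $\Delta(h)\le\Pi(h)$ belongs to $\cC$.
\end{theorem}

The proof is in Appendix \ref{app:cone}. It is the usual subgradient argument, with all the order statistics of the noise controlled by one random variable (Lemma \ref{lem:sorted}).

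\subsection{Restricted strong convexity conditions}

We need a lower bound only for the regularized objective, and only on one sphere.

\begin{theorem}\label{thm:rsc}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold, and fix $\rho\in(0,r]$. With probability at least $1-\delta/2$, every $h\in\cC$ with $\|h\|_2=\rho$ satisfies
\[
\Delta(h)-\Pi(h)>\tfrac14\kappa\rho^2-(T+\bar\lambda\sqrt s)\,\rho .
\]
\end{theorem}

The proof, in Appendix \ref{app:rsc}, applies Markov's inequality to \eqref{Z}.

\head{Connection with prior work:} This result takes the place of Theorems 2 and 3 of \citet{dedieu}. Those theorems split $\Delta$ into increments along the coordinates, apply Hoeffding's inequality on a product of nets, and round to the nets iteratively.

\subsection{Upper bounds for coefficients estimation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1} to \ref{A5}, for each of the three regularizations, with probability at least $1-\delta$,
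\[
\|\hat\beta-\beta^*\|_2\le\frac4\kappa\,(T+\bar\lambda\sqrt s).
\]
\end{theorem}

Theorem 4 of \citet{dedieu} is the following special case. The symbol $\lesssim$ hides an absolute constant.

\begin{cor}\label{cor}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold, and let $n\le p$. Suppose that for some $\mu\in(0,\alpha M]$, almost surely,
\begin{equation}\label{mu}
\sqrt{g_*s}\,\|Xz\|_2\le\mu\sqrt n\,\|z\|_1\quad\text{whenever }\|z\|_0\le g_*s,
\end{equation}
and that
\begin{equation}\label{growth}
\kappa r\ge4(\tau\sqrt m+\bar\lambda\sqrt s),\qquad\text{where }\tau=9L\mu\sqrt{\frac1n+\frac{\ell}{nk}} .
\end{equation}
Then the L1 and Slope estimators each satisfy, with probability at least $1-\delta$,
\begin{equation}\label{rate1}
\|\hat\beta-\beta^*\|_2\lesssim\frac{L\mu}{\kappa}\sqrt{\frac{k+\log(2/\delta)}n}+\frac{\alpha LM}{\kappa}\sqrt{\frac{k\log(p/k)\log(2/\delta)}n},
\end{equation}
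and the Group L1-L2 estimator satisfies, with probability at least $1-\delta$,
\begin{equation}\label{rate2}
\|\hat\beta-\beta^*\|_2\lesssim\frac{L\mu}{\kappa}\sqrt{\frac{m+\log(2/\delta)}n}+\frac{\alpha LM}{\kappa}\sqrt{\frac{s\log(G/s)\log(2/\delta)+\gamma m}n}.
\end{equation}
\end{cor}

Both results are proved in Appendix \ref{app:main}.

\head{Discussion:} The L1 constraint and the original hypothesis $\log(7Rp)\le k$ are not needed. Theorem \ref{thm:main} is also stronger than its corollary. Take L1 or Slope, a design with entries $\pm1$, and a fixed $\delta$. Then \eqref{mu} forces $\alpha M\ge\mu\ge\sqrt k$, so the square of \eqref{rate1} grows like $k^2$. Assumption \ref{A3} allows $\sigma=M=1$ and $\alpha=2$, and Theorem \ref{thm:main} then gives a squared error of order $(L/\kappa)^2(k/n)\log(2ep/k)$.

\section{Connection with the original statement}\label{sec:connection}

For L1, Corollary \ref{cor} contains the original statement with no change. The other two cases each need one remark.

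\head{Slope:} The printed growth condition is \eqref{growth} with $\lambda$ in place of $\bar\lambda=3\lambda/2$. The original proof arrives at $\frac\kappa4(\|\hat h\|_2\wedge r)\le2(\tau+\lambda)\sqrt k$, so it needs the constant $8$ in place of $4$. Our condition is weaker than that.

\head{Group L1-L2:} \citet{dedieu} writes $\mu(q)$ for a constant that satisfies \eqref{mu} with $q$ in place of $g_*s$. For groups, the assumption is made at the level $g_*s$, but the theorem is written with $\mu(k)$. Since $k\le g_*s$, the assumed constant $\mu(g_*s)$ is an admissible value of $\mu(k)$, and it is the value that we use. When $k<g_*s$, one could also read the theorem with a smaller admissible value.

\medskip
Neither the printed Slope condition nor this second reading gives a true statement.

\begin{prop}\label{prop:false}
For every $C>0$, and in each case below, there is a model with $R=1$ that meets all the hypotheses of \citet[Theorem 4]{dedieu} and in which, with probability greater than $\delta$, the error exceeds $C$ times the right-hand side of \eqref{rate1} or \eqref{rate2}:
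\begin{enumerate}
\item[(i)] Slope, with $\bar\lambda$ replaced by $\lambda$ in \eqref{growth};
\item[(ii)] Group L1-L2, with $\mu$ replaced by a constant $\mu(k)$ that is valid only at the level $k$.
\end{enumerate}
\end{prop}

Under the second reading, our method still gives the following bound.

\begin{prop}\label{prop:muk}
For Group L1-L2, let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold, and set
\[
T'=8L\mu(k)\sqrt{\frac{m_0}{kn}}\,\Big(2+\sqrt{2\log(2G/\delta)}\Big).
\]
If $\kappa r\ge4(T'+\lambda\sqrt s)$, then $\|\hat\beta-\beta^*\|_2\le4(T'+\lambda\sqrt s)/\kappa$ with probability at least $1-\delta$.
\end{prop}

Assume $\mu(k)\le\alpha M$ and $\log(7Rp)\le k$, as the original does, and also $R\ge1$ and $\delta\ge e^{-k}$. Then $\log(2G/\delta)\le2k$, so $T'\le32\lambda\sqrt s$. In this range the group rate therefore holds under the second reading too, with a larger numerical constant in the growth condition.

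\appendix

\section{Preliminary results}\label{app:tools}

We prove every tool that we use. Throughout, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ consists of independent uniform signs, independent of the data, and a subscript $(j)$ denotes the $j$th largest term of a sequence. Since $\ell\ge\log2$ and $w_j^2\ge\log(2e)$, we have
\[
\sqrt\ell\ge4/5,\qquad w_j\ge1,\qquad \sqrt\ell\,w_j\ge1 .
\]

\subsection{Sub-Gaussian random vectors}

\begin{lemma}\label{lem:norm}
Let $\zeta$ be a random vector with $\E e^{\ip{z}{\zeta}}\le e^{\|z\|_2^2/2}$ for all $z$. Let $Q$ be a matrix with operator norm at most $1$ and $\|Q\|_F^2\le d$. Then $\Pb(\|Q\zeta\|_2>\sqrt d+t)\le e^{-t^2/2}$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $N$ be an independent standard Gaussian vector, and let $\nu_i\in[0,1]$ be the eigenvalues of $QQ^T$. For $q\in(0,1)$ we have $1-q\nu_i\ge(1-q)^{\nu_i}$, so
\[
\E e^{q\|Q\zeta\|_2^2/2}=\E e^{\sqrt q\ip{N}{Q\zeta}}\le\E e^{q\|Q^TN\|_2^2/2}=\prod_i(1-q\nu_i)^{-1/2}\le(1-q)^{-d/2}.
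\]
With $1-q=d/(\sqrt d+t)^2$, Markov's inequality gives the bound $e^{-t^2/2-t\sqrt d}(1+t/\sqrt d)^d\le e^{-t^2/2}$.
\end{proof}

\begin{lemma}\label{lem:sorted}
Let $V\in\R^p$ satisfy $\Pb(\|V_g\|_2>\sqrt{d_g}+t)\le e^{-t^2/2}$ for all $g$ and $t>0$. There is a random variable $U\ge0$ with $\Pb(U>t)\le2e^{-t^2/4}$ such that, for all $h$,
\[
|\ip{V}{h}|\le\sum_{j=1}^G\Big(\sqrt{d_{(j)}}+U+2\sqrt{\log(G/j)}\Big)\,a_j(h).
\]
\end{lemma}

\begin{proof}
Let $u_g=(\|V_g\|_2-\sqrt{d_g})_+$. Then $\E e^{u_g^2/4}\le1+\int_0^\infty\frac t2e^{-t^2/4}dt=2$. Define $U$ by $e^{U^2/4}=G^{-1}\sum_ge^{u_g^2/4}$; its tail bound is Markov's inequality. Since $je^{u_{(j)}^2/4}\le Ge^{U^2/4}$, we have $u_{(j)}\le U+2\sqrt{\log(G/j)}$. Now apply the rearrangement inequality to $|\ip{V}{h}|\le\sum_g\sqrt{d_g}\|h_g\|_2+\sum_gu_g\|h_g\|_2$.
\end{proof}

\subsection{Comparison with a linear loss}

\begin{lemma}\label{lem:compare}
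Let Assumption \ref{A1} hold. For a compact set $\cK\subset\R^p$ and a continuous non-random function $\psi$,
\[
\E\sup_{h\in\cK}\big\{\E\Delta(h)-\Delta(h)+\psi(h)\big\}\le\E\sup_{h\in\cK}\Big\{\frac{2L}n\ip{X^T\varepsilon}{h}+\psi(h)\Big\}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\sum_i\varphi_i$, where $\varphi_i$ is the contribution of sample $i$, and let $\varphi_i'$ be independent copies. By Jensen's inequality and the symmetry of $\varphi_i'-\varphi_i$, the left-hand side is at most
\[
\E\sup\Big\{\sum_i\varepsilon_i(\varphi_i'-\varphi_i)+\psi\Big\}\le\E\sup\Big\{2\sum_i\varepsilon_i\varphi_i+\psi\Big\},
\]
where we gave half of $\psi$ to each copy of the sample. Fix everything except one sign $\varepsilon_i$, and let $F$ be the sum of the other terms. The average over $\varepsilon_i$ is
\[
\tfrac12\sup(F+2\varphi_i)+\tfrac12\sup(F-2\varphi_i)=\sup_{h,h'\in\cK}\Big\{\frac{F(h)+F(h')}2+|\varphi_i(h)-\varphi_i(h')|\Big\}.
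\]
By the Lipschitz property, this does not decrease when $\varphi_i(h)$ is replaced by $L\ip{x_i}{h}/n$. Make the replacement for $i=1,\dots,n$ in turn.
\end{proof}

\subsection{The regularization}

Let $\Lambda=(\sum_{j\le s}\lambda_j^2)^{1/2}$, so that $\sum_{j\le s}\lambda_ja_j\le\Lambda\|h\|_2$. Given $h$, let $b_1\ge\dots\ge b_{G-s}$ be the sorted norms $\|h_g\|_2$ for $g\notin J$. Note that $b_j\ge a_{s+j}$.

\begin{lemma}\label{lem:weights}
The following hold.
\begin{enumerate}
\item[(i)] $\sum_{j\le s}\log(s/j)\le s$ and $(\sum_{j\le s}w_j^2)^{1/2}\le1.3\,w_s\sqrt s$.
\item[(ii)] For all $h$, $\ \Pi(h)\le\sum_{j\le s}\lambda_ja_j-\sum_j\lambda_{s+j}b_j$.
\item[(iii)] For $h\in\cC$, $\ \sum_{j>s}\lambda_ja_j\le3\Lambda\|h\|_2$, and hence $\sum_ja_j\le4\Lambda\|h\|_2/\lambda_{\min}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $s^s/s!\le e^s$. Therefore $\sum_{j\le s}w_j^2\le s(w_s^2+1)\le1.6\,sw_s^2$.

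(ii) List the groups of $J$ by decreasing $\|\beta^*_g\|_2$, then the others by decreasing $\|h_g\|_2$. Pairing the weights with this order gives a lower bound on $\Omega(\beta^*+h)$. By the triangle inequality, that bound is at least $\Omega(\beta^*)-\sum_{j\le s}\lambda_ja_j+\sum_j\lambda_{s+j}b_j$.

(iii) Apply Cauchy--Schwarz in \eqref{cone1} or \eqref{cone2}, and use $(\alpha+1)/(\alpha-1)\le3$.
\end{proof}

\section{Proof of Theorem \ref{thm:cone}}\label{app:cone}

Let $V=(LM\sqrt n)^{-1}\sum_i\partial f(\ip{x_i}{\beta^*};y_i)\,x_i$. By Assumption \ref{A2} and independence, Lemma \ref{lem:norm} applies to $\zeta=V_g$ with $Q=I$. So Lemma \ref{lem:sorted} applies with $d_g=n_g$. Outside an event of probability $2e^{-2\ell}\le\delta/2$ we have $U\le\sqrt{8\ell}$, and then $U+2\sqrt{\log(G/j)}\le6\sqrt\ell\,w_j$ for all $j$.

Let $\Delta(h)\le\Pi(h)$. Convexity gives $\Delta(h)\ge LM\ip{V}{h}/\sqrt n$. With Lemma \ref{lem:weights}(ii), we obtain
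\begin{equation}\label{pre}
\sum_{j>s}\lambda_ja_j\le\sum_{j\le s}\lambda_ja_j+\sum_jc_ja_j,\qquad c_j=LM\sqrt{\frac{n_{(j)}}n}+\frac{\eta w_j}{2\alpha}.
\end{equation}
For groups of size one, $c_j\le7\eta w_j/(12\alpha)$. For Slope this gives $c_j\le\lambda_j/\alpha$, and \eqref{pre} implies \eqref{cone2}.

For L1 and Group L1-L2, Lemma \ref{lem:weights}(i) and $m_0\le\gamma m$ give $(\sum_{j\le s}c_j^2)^{1/2}\le\lambda\sqrt s/\alpha$. The sequence $c_j$ is non-increasing, so also $c_j\le\lambda/\alpha$ for $j>s$. Hence
\[
\sum_jc_ja_j\le\frac\lambda\alpha\Big(s\sum_{j\le s}a_j^2\Big)^{1/2}+\frac\lambda\alpha\sum_{j>s}a_j,
\]
and \eqref{pre} implies \eqref{cone1}. \qed

\section{Proof of Theorem \ref{thm:rsc}}\label{app:rsc}

Let $V=X^T\varepsilon/(\sigma\sqrt n)$ and $\theta=2L\sigma/\sqrt n$, so that the linear term in Lemma \ref{lem:compare} is $\theta\ip{V}{h}$. Since $\sigma\le\alpha M$, we have $\eta\ge6\theta\sqrt\ell$.

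Conditionally on $X$, apply Lemma \ref{lem:norm} with $\zeta=\varepsilon$ and $d=1$. The choice $Q=X_g^T/(\sigma\sqrt n)$ shows that Lemma \ref{lem:sorted} applies to $V$ with $d_g=1$; let $U$ be the variable it provides. The choice $Q=X_J^T/(\sigma\sqrt{ns})$, where $X_J$ gathers the groups of $J$, gives $\|V_J\|_2\le\sqrt s\,(1+u)$ for some $u\ge0$ with $\Pb(u>t)\le e^{-t^2/2}$.

\head{Step 1: the linear loss.} For $j\le G-s$, put $v=\sqrt{\log(G/\max(j,s))}$. Then $1+v^2\le w_{s+j}^2$, and by Cauchy--Schwarz
\[
\theta\,(1+4\sqrt\ell+2v)\le\theta\sqrt\ell\,\big(\tfrac{21}4+\tfrac52v\big)\le6\theta\sqrt\ell\sqrt{1+v^2}\le\eta w_{s+j}\le\lambda_{s+j}.
\]
Since $\log(G/j)=v^2+(\log(s/j))_+$, Lemma \ref{lem:sorted} applied to the part $h_{J^c}$ of $h$ outside $J$ gives
\[
\theta\ip{V}{h_{J^c}}\le\sum_j\lambda_{s+j}b_j+2\theta\sum_jb_j\sqrt{(\log(s/j))_+}+\theta\,(U-4\sqrt\ell)_+\sum_jb_j .
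\]
By Lemma \ref{lem:weights}(ii), the first sum plus $\Pi(h)$ is at most $\Lambda\|h\|_2$. By (i), the second term is at most $2\theta\sqrt s\|h\|_2$. For $h\in\cC$, the last sum is bounded by (iii). We add $\theta\ip{V}{h_J}\le\theta\sqrt s(1+u)\|h\|_2$ and obtain
\begin{equation}\label{linear}
\frac{2L}n\ip{X^T\varepsilon}{h}+\Pi(h)\le(A+W)\|h\|_2\qquad\text{for all }h\in\cC,
\end{equation}
where
\[
A=\Lambda+\theta\sqrt s\,(3+2\sqrt\ell),\qquad W=\theta\sqrt s\,(u-2\sqrt\ell)_++\frac{4\theta\Lambda}{\lambda_{\min}}(U-4\sqrt\ell)_+ .
\]
Integrating the tails, and using $e^{-\ell}\le1/2$, we get
\[
\E(u-2\sqrt\ell)_+\le\frac{e^{-2\ell}}{2\sqrt\ell}\le\frac{e^{-\ell}}3,\qquad \E(U-4\sqrt\ell)_+\le\frac{e^{-4\ell}}{\sqrt\ell}\le\frac{e^{-\ell}}6 .
\]
Thus $\E W\le B\delta/2$, with $B=\frac\theta3(\sqrt s+2\Lambda/\lambda_{\min})$.

\head{Step 2: Markov's inequality.} Let $Z\ge0$ be defined by \eqref{Z}. Lemma \ref{lem:compare} with $\psi(h)=\Pi(h)-A\|h\|_2$, followed by \eqref{linear}, gives
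\[
\E Z\le\rho\,\E W\le\rho B\,\delta/2 .
\]
So $Z<\rho B$ with probability at least $1-\delta/2$. On this event, by Assumption \ref{A4}, every $h\in\cC$ of norm $\rho$ satisfies
\[
\Delta(h)-\Pi(h)>\E\Delta(h)-(A+B)\rho\ge\tfrac14\kappa\rho^2-(A+B)\rho .
\]

It remains to check that $A+B\le T+\bar\lambda\sqrt s$. We have $\theta\sqrt s(4+2\sqrt\ell)\le\theta\sqrt{20s(1+\ell)}\le T$. For equal weights, $\Lambda=\lambda\sqrt s$ and $B=\theta\sqrt s$, so $A+B\le T+\lambda\sqrt s$. For Slope, $\lambda_{\min}=\eta w_p\ge6\theta$, so $A+B\le T+\frac{10}9\Lambda$. By Lemma \ref{lem:weights}(i), this is at most $T+\frac32\lambda\sqrt s$. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho=4(T+\bar\lambda\sqrt s)/\kappa$, which is at most $r$ by Assumption \ref{A5}. The events of Theorems \ref{thm:cone} and \ref{thm:rsc} both hold with probability at least $1-\delta$. Suppose that they hold and that $\|\hat h\|_2>\rho$. The function $\Delta-\Pi$ is convex, vanishes at $0$, and is non-positive at $\hat h$ by \eqref{basic}. It is therefore non-positive at $h=\rho\hat h/\|\hat h\|_2$. Theorem \ref{thm:cone} gives $h\in\cC$. Theorem \ref{thm:rsc} then gives $\Delta(h)-\Pi(h)>0$, a contradiction.
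\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take a coordinate vector in \eqref{mu}: every column of $X$ has squared norm at most $n\mu^2/(g_*s)$. So Assumption \ref{A3} holds with $\sigma=\mu/\sqrt s$. Then $T=9L\mu\sqrt{(1+\ell)/n}\le\tau\sqrt m$, because $m\ge k$, and \eqref{growth} implies Assumption \ref{A5}. Theorem \ref{thm:main} gives \eqref{rate1} and \eqref{rate2} with $\log(2eG/s)$ in place of $\log(G/s)$.

The two logarithms are comparable. With $\rho$ as above, apply Assumptions \ref{A4} and \ref{A1} to $\rho e_1\in\cC$, where $e_1$ is the first coordinate vector:
\[
12L\mu\sqrt{s/n}\le\lambda\sqrt s\le\kappa\rho/4\le L\,\E|\ip{x}{e_1}|\le L\mu/\sqrt{g_*s}.
\]
Hence $144\,g_*s^2\le n\le p\le g_*G$, and so $\log(2eG/s)\le2\log(G/s)$.
\end{proof}

\section{Proofs for Section \ref{sec:connection}}\label{app:props}

\subsection{Proof of Proposition \ref{prop:false}}

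\head{Common construction:} Take $n=p$ large, $k=\lceil\log(7p)\rceil$ and $\alpha=2$. Let $x$ be bounded, $y=\ip{x}{\beta^*}$, and $f(t;y)=H(t-y)$ with $H(t)=\sqrt{1+t^2}-1$. This loss is smooth, non-negative, convex and $1$-Lipschitz. The score vanishes at $\beta^*$, so Assumption \ref{A2} holds for every $M$.

Suppose that $\E|\ip{x}{z}|\ge c_0\|z\|_2$ for all $z$. Then $\nabla^2\cL(\beta^*)\succeq c_0^2I$, and Jensen's inequality gives $\cL(\beta^*+z)-\cL(\beta^*)\ge H(c_0\|z\|_2)$. In particular, $\beta^*$ is the unique minimizer. Since $H(t)/t^2$ decreases, Assumption \ref{A4} holds for any $r$ with $\kappa=4H(c_0r)/r^2$. As $r\to\infty$, we have $\kappa\to0$ and $\kappa r/4\to c_0$. So the original restricted eigenvalue and growth conditions hold for a suitable $\kappa$, provided that
\begin{equation}\label{slack}
\tau\sqrt m+\lambda\sqrt s<c_0 .
\end{equation}

Below, $\beta^*$ is proportional to a parameter $a>0$ on which the claimed bound does not depend. It suffices to show that, on a fixed event of probability greater than $\delta$, $\Omega(\hat h)$ is at least a positive multiple of $a$. We then take $a$ large and replace $(x,\beta^*,M,\mu,\kappa,r)$ by $(Rx,\beta^*/R,RM,R\mu,R^2\kappa,r/R)$. This divides both the error and the claimed bound by $R$, and it preserves the hypotheses. The new model has $R=1$, so it also satisfies $\log(7Rp)\le k$.

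Let $N$ be standard Gaussian in $\R^p$, let $\zeta_j=N_j\mathbf 1(|N_j|\le\log p)$, and let $c=\sqrt{2/\pi}$. For large $p$ and all $z$,
\[
\big|\,\E|\ip{\zeta}{z}|-c\|z\|_2\big|\le\big(\E\ip{N-\zeta}{z}^2\big)^{1/2}\le\|z\|_2/p .
\]

\head{(i) Slope:} Take $x=\zeta$, $c_0=c-1/p$, $\mu=\sqrt k\log p$, $\delta=1/2$ and $\beta^*=a(w_1,\dots,w_k,0,\dots,0)$. Choose $M$ so that $\lambda\sqrt k=c-p^{-1/4}$. Then $M$ is of order $\sqrt p/\log p$, so $\mu\le\alpha M$. Also $\tau\sqrt k=O(p^{-1/2}\log^2p)$, so \eqref{slack} holds.

We have $\Omega(\beta^*)=\Lambda\|\beta^*\|_2$, where
\[
\Lambda^2=k\lambda^2\Big(1+\frac{\log(k^k/k!)}{kw_k^2}\Big)=c^2\Big(1+\frac{1+o(1)}{\log p}\Big).
\]
Thus $\Lambda>c+3/\sqrt p$ for large $p$. Since $H(t)\le|t|$, Chebyshev's inequality gives, with probability at least $3/4$,
\[
\Omega(\hat\beta)\le\cL_n(0)\le\frac1n\sum_i|\ip{x_i}{\beta^*}|\le(c+3/\sqrt p)\|\beta^*\|_2 .
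\]
On this event $\Omega(\hat h)\ge(\Lambda-c-3/\sqrt p)\|\beta^*\|_2$, as required.

\head{(ii) Group L1-L2:} Let $p=d^2$. The last $d$ coordinates form one group, and the other groups have size one. Let $v$ be the unit vector with entries $d^{-1/2}$ on the large group, and put $q=v-2e_1$. Let $\xi$ be independent of $\zeta$, equal to $\pm1$ with probability $1/(2\sqrt d)$ each, and equal to $0$ otherwise. Take
\[
x=\zeta+\big(\sqrt d\,\xi-\ip{\zeta}{q}\big)\,v,\qquad\beta^*=a(e_1+\dots+e_k).
\]
Then $s=m=k$, and we set $\gamma=(d+k-1)/k$. The entries of $x$ are at most $3\log p$ in absolute value, so we may take $\mu(k)=\alpha M=3\sqrt k\log p$. Condition \eqref{mu} holds with a larger constant.

For any $z$ and $t=\ip{z}{v}$, we have $\ip{x}{z}=\ip{\zeta}{z-tq}+\sqrt d\,\xi t$. The two terms are independent and centered, and $\|q\|_2=\sqrt5$. Hence
\[
\E|\ip{x}{z}|\ge\max\big\{\|z-tq\|_2/\sqrt2,\ |t|\big\}\ge\|z\|_2/4 .
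\]
Let $2\delta=(1-d^{-1/2})^n$, the probability that $\xi$ vanishes in all $n$ samples. Then $\ell/n=O(d^{-1/2})$, and the left-hand side of \eqref{slack} is $O(d^{-1/4}\log^3d)$. So \eqref{slack} holds with $c_0=1/4$.

When $\xi$ vanishes in all samples, $Xq=0$. The vector $\beta=\beta^*+aq/\sqrt d$ then satisfies $\cL_n(\beta)=0$, $\|\beta\|_1\le2R$ and $\Omega(\beta)=\Omega(\beta^*)-\lambda a/\sqrt d$. Therefore $\Omega(\hat\beta)\le\Omega(\beta)$, and $\Omega(\hat h)\ge\lambda a/\sqrt d$ with probability at least $2\delta$. \qed

\subsection{Proof of Proposition \ref{prop:muk}}

Here $\|X_g\|_F\le\mu(k)\sqrt{nn_g/k}$. By Lemma \ref{lem:norm}, $\|X_g^T\varepsilon\|_2\le\mu(k)\sqrt{nn_g/k}\,(1+u_g)$ with $u_g\ge0$ and $\Pb(u_g>t)\le e^{-t^2/2}$. For $j>s$ we have $n_{(j)}\le m_0/s$. So for $h\in\cC$, Cauchy--Schwarz and Lemma \ref{lem:weights}(iii) give
\[
\sum_g\sqrt{n_g}\|h_g\|_2\le\sum_j\sqrt{n_{(j)}}\,a_j\le4\sqrt{m_0}\,\|h\|_2 .
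\]
Put $B=8L\mu(k)\sqrt{m_0/(kn)}$ and $t=\sqrt{2\log(2G/\delta)}\ge1$. Then \eqref{linear} holds with $A=\lambda\sqrt s+B(1+t)$ and $W=B\max_g(u_g-t)_+$. Moreover $\E W\le BGe^{-t^2/2}/t\le B\delta/2$, and $A+B=T'+\lambda\sqrt s$. The Markov step of Appendix \ref{app:rsc} and the proof of Theorem \ref{thm:main} now apply with $T'$ in place of $T$. \qed

\end{document}
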